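# The Price of Slow Parameter Estimation in Optimization under Performative Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the number of samples needed to find an $\epsilon$-stationary point under performative prediction. The loss and the distribution family are known, and the mapping from models to distribution parameters is not. Hamaguchi et al. obtained $O(\epsilon^{-5})$ samples using a parameter estimator with mean squared error $O(b^{-1})$ on $b$ samples. We determine the optimal exponent when this error is only $O(b^{-\gamma})$, or when no estimator exists. We assume three bounded derivatives of the mapping, a Lipschitz gradient of the expected loss, and bounded loss variance. The exponent is $9/2$ for $\gamma\ge 6/13$, is $5/4+3/(2\gamma)$ for $3/8\le\gamma\le 6/13$, and is $21/4$ for smaller $\gamma$ or with no estimator. Our upper bound holds up to factors polynomial in the dimensions and in $\log(1/\epsilon)$, with unrestricted computation. Our lower bound comes arbitrarily close to the same exponent in sufficiently large fixed dimensions. In particular, $\epsilon^{-5}$ is unattainable in general for $\gamma<2/5$, whereas the black-box exponent $6$ can be beaten even without identifiability.

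## 1 Introduction

A deployed model often changes the population on which it is evaluated. *Performative prediction* (Perdomo et al., 2020) describes this effect by letting the data distribution depend on the model. Its parametric form is

$$
\underset{\theta\in\Theta}{\text{minimize}}\quad \mathcal L(\theta):=\mathbb E_{z\sim\mathcal D_{\beta(\theta)}}[\ell(z;\theta)], \tag{1}
$$

where the loss $\ell$ and the family $\{\mathcal D_{\beta_0}\}$ are known, and $\beta:\mathbb R^n\to\mathbb R^m$ is unknown.

Hamaguchi, Hikima, Sawada, and Takeda (2026) solve Problem (1) by taking finite differences of estimates of $\beta$. Their method, DSA-PGM, uses $O(n^{2.5}\epsilon^{-5})$ samples, or $O(n^2\epsilon^{-5})$ under slightly stronger conditions. It relies on their Assumption 1.8: from $b$ samples, $\beta(\theta)$ can be estimated with mean squared error $O(b^{-1})$.

This assumption can fail for simple populations. Suppose that a price polarizes customers, so that $\mathcal D_{\beta_0}=\frac12\mathcal N(\beta_0,1)+\frac12\mathcal N(-\beta_0,1)$ with $\beta_0\in[0,1]$. Near zero, the data mainly reveal $\beta_0^2$, and the mean squared error is of order $b^{-1/2}$. Richer mixtures have still slower rates (Heinrich and Kahn, 2018).

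**Research Question.** Hamaguchi et al. remark that their method still converges with a slower estimator, at a higher cost. Repeating their calculation with error $b^{-\gamma}$ gives $\epsilon^{-2-3/\gamma}$, which is $\epsilon^{-8}$ at $\gamma=1/2$. Derivative-free optimization (DFO) needs no estimator and gives $\epsilon^{-6}$. This leads to our question.

*How much of the sample efficiency comes from knowing the loss and the family, and how much from being able to estimate the parameter?*

**Table 1.** Exponent of $1/\epsilon$ in the sample complexity. The last three rows are optimal in the sense of Theorem 2.

| Method | Estimator rate | Needs a Lipschitz Hessian of $\mathcal L$ | Exponent |
|---|---|---|---|
| DSA-PGM (Hamaguchi et al., 2026) | $\gamma=1$ | no | $5$ |
| Hikima and Takeda (2025); Du et al. (2026) | none | no | $6$ |
| Liu et al. (2026) | none | yes | $9/2$ |
| This paper | $\gamma\ge6/13$ | no | $9/2$ |
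| This paper | $3/8\le\gamma\le6/13$ | no | $5/4+3/(2\gamma)$ |
| This paper | $\gamma\le3/8$, or none | no | $21/4$ |

**Our Contributions.** Let $\gamma=0$ stand for the absence of an estimator, and define

$$
\rho(\gamma):=\min\Big\{\frac{21}4,\ \max\Big\{\frac92,\ \frac54+\frac3{2\gamma}\Big\}\Big\},\qquad \rho(0):=\frac{21}4 .
$$

Under Assumption 1 below, we prove the following.

1. An $\epsilon$-stationary point can be found with $\tilde O(\epsilon^{-\rho(\gamma)})$ samples (Theorem 1). The hidden factor is polynomial in the dimensions. The exponent $21/4$ requires only observed loss values. The algorithm uses exhaustive search and is not computationally efficient.
2. For every integer $K\ge3$, all fixed $n,m\ge450K^2$, and large enough fixed problem constants, every algorithm needs $\Omega(\epsilon^{-\rho(\gamma)+15/K})$ samples (Theorem 2). The hard instances have Gaussian data and satisfy Assumptions 1.1–1.7 of Hamaguchi et al. with constants independent of $\epsilon$.

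Thus, Assumption 1.8 can be weakened to $\gamma=6/13$ without changing the optimal exponent, but no method can guarantee $\epsilon^{-5}$ in all dimensions once $\gamma<2/5$.

**Related Work.** Izzo et al. (2021) introduced gradient methods based on estimating the distribution parameter. Hikima and Takeda (2025) give a DFO method with $O(n^2\epsilon^{-6})$ samples. Du et al. (2026) use the known loss without a response model and need $O(n^3\epsilon^{-6})$ samples. Liu et al. (2026) reach $O(n^2\epsilon^{-9/2})$ if $\mathcal L$ has a Lipschitz Hessian. The assumptions of Hamaguchi et al. do not imply this, because their losses and densities are only $C^2$. We know of no earlier lower bound for their model. Our improvements concern the dependence on $\epsilon$ only.

Our lower bound uses hidden valleys, following Vavasis (1993) and Bubeck and Mikulincer (2020). Wu et al. (2026) and Zhou et al. (2026) prove lower bounds for exact oracles in logarithmic and fixed dimension, respectively. The latter nests random valleys recursively, as we do. Our guide function and bounded change of variables adapt ideas of Carmon et al. (2020).

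Our algorithm draws on halving (Littlestone, 1988), designs for several models (Läuter, 1974), and extrapolation in misspecified linear models (Lattimore et al., 2020). The pilot error enters only at second order, as in debiased estimation (Chernozhukov et al., 2018). Locating a wrong step by bisection is familiar from refereed computation (Canetti et al., 2013).

**Notation.** Norms are Euclidean or operator norms. The symbol $\tilde O$ hides a polynomial in $n$, $m$, the constant $L$ of Assumption 1, $\log(1/\epsilon)$, and $\log(1/\eta)$, where $\eta$ is the failure probability. Medians are lower medians.

## 2 Preliminaries

Let $\Theta\subset\mathbb R^n$ and $B\subset\mathbb R^m$ be the model and distribution parameter spaces. Define the known functions

$$
\bar\ell(\theta;\beta_0):=\mathbb E_{z\sim\mathcal D_{\beta_0}}[\ell(z;\theta)],\qquad G(\theta;\beta_0):=\nabla_{\beta_0}\bar\ell(\theta;\beta_0).
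$$

Then $\mathcal L(\theta)=\bar\ell(\theta;\beta(\theta))$, and

$$
\nabla\mathcal L(\theta)=\nabla_\theta\bar\ell(\theta;\beta(\theta))+D\beta(\theta)^\top G(\theta;\beta(\theta)). \tag{2}
$$

**Algorithms and Stationarity.** An algorithm knows everything except $\beta$ and may be randomized. It adaptively deploys points $\theta\in\Theta$ and receives a fresh sample from $\mathcal D_{\beta(\theta)}$ each time. A point is *$\epsilon$-stationary* if $\|\mathcal G_\alpha(\theta)\|\le\epsilon$, where

$$
\mathcal G_\alpha(\theta):=\alpha^{-1}\big(\theta-\operatorname{Proj}_\Theta(\theta-\alpha\nabla\mathcal L(\theta))\big).
$$

The stepsize $\alpha\in[1/(3L^3),1]$ is fixed throughout.

## 3 Proposed Algorithm

The algorithm works at three length scales. It checks stationarity at scale $h$, moves at scale $r$, and refreshes a rough approximation of $\beta$ at scale $R$. For a parameter $\lambda=\tilde O(1)$ chosen in Appendix A, set

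$$
h=\epsilon/\lambda,\qquad r=h^{1/2},\qquad R=h^{1/4},\qquad \tau=\epsilon h/50,\qquad E=\epsilon r/1300 .
$$

All deployments lie in a finite $h^2$-net $X\subseteq\Theta$ containing the initial point $\theta_0$. Write $X(\theta,s):=\{x\in X:\|x-\theta\|\le s\}$.

To *measure* $\mathcal L(x)$, we take a median of means of observed losses. To measure $\beta(x)$, we take the coordinate-wise median of independent runs of the estimator. A measurement is *accurate* if it meets its requested accuracy.

For $s\in\{r,2R\}$, let $\mathcal P(\theta,s)$ consist of the quadratic maps $\mathbb R^n\to\mathbb R^m$ in $x-\theta$ whose coefficients lie on a grid in $[-L,L]$. By Taylor's theorem and Assumption 1, a mesh of $s^3/\operatorname{poly}(n,m)$ ensures that some $P\in\mathcal P(\theta,s)$ satisfies

$$
\|P-\beta\|\le Ls^3,\qquad \|DP-D\beta\|\le Ls^2\qquad\text{on }X(\theta,s). \tag{3}
$$

**Joint Regression.** The routine Fit approximates a function $f$ on a finite set $U$. It takes an accuracy $a$ and finitely many candidates $q$, each with an offset $o_q:U\to\mathbb R$ and features $\phi_q:U\to\mathbb R^D$. For the design points $x_i$ chosen so far, let

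$$
A_q=a^2I+\textstyle\sum_i\phi_q(x_i)\phi_q(x_i)^\top .
$$

We call $q$ *confident at $x$* if $\phi_q(x)^\top A_q^{-1}\phi_q(x)\le1$. While more than a quarter of the candidates are not confident at some $x\in U$, Fit adds that point to the design. It then obtains measurements $\hat f_i$ of $f(x_i)$ to accuracy $a$ and returns

$$
f_q(x)=o_q(x)+\phi_q(x)^\top A_q^{-1}\textstyle\sum_i\phi_q(x_i)\big(\hat f_i-o_q(x_i)\big).
$$

**Pilots.** Around an anchor $\bar\theta$, we keep a set $\mathcal Q$ of *pilots* $q:X(\bar\theta,2R)\to B$.

- If $\gamma\ge3/8$, there is one pilot. We apply Fit to each coordinate of $\beta$ with accuracy $R^3$, zero offset, and the monomials of degree at most two in $x-\bar\theta$. We then project the result onto $B$.
- If $\gamma<3/8$, we take no samples and set $\mathcal Q=\{\operatorname{Proj}_B\circ P:P\in\mathcal P(\bar\theta,2R)\}$.

**Surrogate and Audit.** At the current point $\theta$, we apply Fit to $\mathcal L$ on $X(\theta,r)$ with accuracy $r^3$ and

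$$
o_q(x)=\bar\ell(x;q(x))-G(x;q(x))^\top q(x),\qquad \phi_q(x)=G(x;q(x))\otimes\operatorname{mon}(x-\theta). \tag{4}
$$

Here $\operatorname{mon}$ lists the monomials of degree at most two. The *surrogate* $\bar f(x)$ is the median of $f_q(x)$ over $q\in\mathcal Q$.

An *audit* of $x$ takes a measurement $\hat{\mathcal L}(x)$ to accuracy $r^3$. It deletes every pilot that is confident at $x$ and has $|f_q(x)-\hat{\mathcal L}(x)|>2E$. It *passes* if $|\bar f(x)-\hat{\mathcal L}(x)|\le2E$.

> **Algorithm 1: Descent with Pilot Elimination**
>
> Set $\theta=\bar\theta=\theta_0$, build $\mathcal Q$, and repeat:
>
> 1. If $\|\theta-\bar\theta\|>R$, set $\bar\theta\leftarrow\theta$ and rebuild $\mathcal Q$.
> 2. Compute $\bar f$ and a minimizer $x$ of $\bar f$ on $X(\theta,r)$.
> 3. If $\bar f(x)>\bar f(\theta)-7E$, run Algorithm 2. If it certifies a point, output that point and stop. Otherwise, replace $x$ by the point it returns.
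> 4. Audit $\theta$ and $x$. If both audits pass, set $\theta\leftarrow x$.

**Fine Search.** Algorithm 2 simulates many small steps while measuring only a few of them. An *edge* is a pair $(x,x')$ with $x\in X(\theta,r)$ and $x'\in X(x,h)$. Its *increment* is $\mathcal L(x')-\mathcal L(x)$. A map $P\in\mathcal P(\theta,r)$ predicts the increment $g_P(x)^\top(x'-x)$, where $g_P$ is (2) with $\beta$ replaced by $\operatorname{Proj}_B\circ P$ and $D\beta$ by $DP$.

> **Algorithm 2: Fine Search from $\theta$**
>
> Set $\mathcal H=\mathcal P(\theta,r)$ and $N_0=\lfloor r/h\rfloor$, and repeat:
>
> 1. From $x_0=\theta$, follow edges whose median prediction over $\mathcal H$ is at most $-4\tau$. Stop after $N_0$ edges, or when no such edge exists.
> 2. If the walk stops early at $x$, apply Fit to $\mathcal L-\mathcal L(x)$ on $X(x,h)$, with accuracy $h^2$, zero offset, and features $x'-x$. If the fitted minimum exceeds $-11\tau$, **certify** $x$. Otherwise, select the edge to a minimizer and measure its increment to accuracy $\tau$.
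> 3. If the walk has $N_0$ edges, measure its endpoints to accuracy $\tau/2$. If $\hat{\mathcal L}(x_{N_0})-\hat{\mathcal L}(x_0)\le-2\tau N_0$, **return** $x_{N_0}$. Otherwise, bisect the walk at the same accuracy to select an edge whose measured increment exceeds $-2\tau$.
> 4. Delete from $\mathcal H$ every map whose prediction on the selected edge differs from the measurement by more than $2\tau$.

## 4 Theoretical Analysis

**Assumptions.** We collect the problem constants into one known number $L\ge2$.

**Assumption 1** (with rate $\gamma\in[0,1]$).

1. The sets $\Theta$ and $B$ are compact and convex, $\beta(\Theta)\subseteq B$, and $\|\beta_0\|\le L$ on $B$. Also, $\mathcal L(\theta_0)-\min_\Theta\mathcal L\le L$.
2. The mapping $\beta$ is $C^3$, and its first three derivatives have norm at most $L$ on $\Theta$.
3. The gradient of $\bar\ell$ on $\Theta\times B$ is bounded by $L$ and is $L$-Lipschitz.
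4. The variance of $\ell(z;\theta)$ under $\mathcal D_{\beta_0}$ is at most $L$ on $\Theta\times B$.
5. If $\gamma>0$, a known estimator satisfies $\mathbb E\|\hat\beta-\beta(\theta)\|^2\le Lb^{-\gamma}$ on $b\ge L$ samples from $\mathcal D_{\beta(\theta)}$, for every $\theta\in\Theta$.

Assumptions 1.1–1.7 of Hamaguchi et al. imply items 1–4 for some $L$, by the proofs of their Proposition 1 and Lemmas 2 and 3. Their Assumption 1.8 is item 5 with $\gamma=1$. By (2), $\nabla\mathcal L$ is bounded by $2L^2$ and is $3L^3$-Lipschitz.

**Technical Propositions.** The first proposition shows that a detected error of the surrogate removes many pilots. Its proof is in Appendix A.

**Proposition 1.** *Suppose that Assumption 1 holds and all measurements are accurate.*

1. *Each call to Fit in building $\mathcal Q$ or $\bar f$ makes $\tilde O(1)$ measurements.*
2. *Each pilot set has $\log|\mathcal Q|=\tilde O(1)$ and contains a pilot that no audit deletes.*
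3. *If the audit of $x$ passes, then $|\bar f(x)-\mathcal L(x)|\le3E$. If it fails, the iteration deletes at least a quarter of the pilots.*

The second shows that Algorithm 2 costs about as much as checking a single point. Its proof is in Appendix B.

**Proposition 2.** *Under the same conditions, Algorithm 2 stops after $\tilde O(1)$ measurements, none finer than $h^2/2$. It either certifies an $\epsilon$-stationary point or returns $x\in X(\theta,r)$ with $\mathcal L(x)\le\mathcal L(\theta)-13E$.*

**Sample Complexity Analysis.** These propositions give the upper bound.

**Theorem 1.** *Suppose that Assumption 1 holds, and let $\epsilon,\eta\in(0,1/2]$. With a budget of $\tilde O(\epsilon^{-\rho(\gamma)})$ samples, Algorithm 1 outputs an $\epsilon$-stationary point with probability at least $1-\eta$. For $\gamma<3/8$, it uses each sample only through its loss at the deployed point.*

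*Proof.* First suppose that all measurements are accurate. If Algorithm 2 returns a point $x$ and both audits pass, then
$$\bar f(x)-\bar f(\theta)\le-13E+6E=-7E.$$
This contradicts the condition under which Algorithm 2 was called. Hence every call to Algorithm 2 either ends the run or is followed by a failed audit.

Every move therefore has $\bar f(x)\le\bar f(\theta)-7E$ and two passed audits, so it decreases $\mathcal L$ by at least $E$. There are at most $L/E=\tilde O(\epsilon^{-3/2})$ moves, of total length at most $rL/E=1300L/\epsilon$. Consequently, the number of anchors is at most
$$1+1300L/(\epsilon R)=\tilde O(\epsilon^{-5/4}).$$
By Proposition 1, each anchor has $\tilde O(1)$ failed audits, and it has none if there is only one pilot.

Measuring $\mathcal L$ to accuracy $a$ costs $\tilde O(a^{-2})$ samples. For $\gamma\ge3/8$, measuring $\beta$ to accuracy $a\le1$ costs $\tilde O(a^{-2/\gamma})$. Thus, all surrogates and audits together cost $\tilde O(\epsilon^{-3/2}r^{-6})=\tilde O(\epsilon^{-9/2})$, and one call to Algorithm 2 costs $\tilde O(\epsilon^{-4})$.

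If $\gamma\ge3/8$, Algorithm 2 is called once, and each pilot costs $\tilde O(R^{-6/\gamma})$. The total is
$$\tilde O\big(\epsilon^{-9/2}+\epsilon^{-5/4-3/(2\gamma)}\big).$$
If $\gamma<3/8$, the pilots are free, and the total is $\tilde O(\epsilon^{-9/2}+\epsilon^{-5/4-4})$.

Finally, at most $\tilde O(\epsilon^{-3/2})$ measurements occur up to the first inaccurate one. We divide $\eta$ among them, apply a union bound, and stop any run that exceeds the budget. ∎

## 5 Lower Bound

The hard instance has about $\epsilon^{-5/4}$ stages that must be solved in order. Each stage has a secret *seed*, stored in coordinates of $\beta$ of size about $\epsilon^{3/4}$. A $C^3$ mapping can rewrite these coordinates over a distance of $\epsilon^{1/4}$. Through a family with two bounded derivatives, they control an obstacle of height $\epsilon^{3/2}$. Only a part of height $\epsilon^2$ is exposed. Learning a seed therefore costs about $\epsilon^{-4}$ samples through the loss, or $\epsilon^{-3/(2\gamma)}$ through the estimator. We now make this construction precise.

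**Parameters.** Fix an integer $K\ge3$, set $k=28K+3$ and $J=6K-9$, and let $M$ be a sufficiently large integer. We treat two cases together:

- the *regular case*, with $\gamma=1$ and $I=J_0=0$;
- the *slow case*, with $3/8\le\gamma<6/13$, $I=2K$, and $J_0=K$.

Positive constants $c,C$ may depend on $K$, $\gamma$, and the dimensions, but not on $M$ or on the random choices below.

Let $S$ be smooth and nondecreasing, with $S=0$ on $(-\infty,0]$ and $S(s)+S(1-s)=1$. For $x\in\mathbb R^k$, put

$$
\chi(x)=S(2-2M^2\|x\|^2),\qquad \psi(x)=1-\|x\|^2/(4k).
$$

Then $\chi(x)=1$ for $\|x\|\le1/(2M)$, and $\chi(x)=0$ for $\|x\|\ge1/M$. We also use the smooth minimum
$$\operatorname{smin}(s,s')=s-\int_{-\infty}^{s-s'}S(t+\tfrac12)\,dt.$$
It lies in $[\min(s,s')-1,\min(s,s')]$ and equals the minimum when $|s-s'|\ge1/2$. Its partial derivatives are nonnegative and sum to one.

The normalized variable is $y=(y_{-I},\dots,y_J)$, with blocks $y_j\in[-1,1]^k$ for $j\le0$ and $y_j\in[-1,1]^{2k+1}$ for $j\ge1$.

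**One Maze.** Write a block in $[-1,1]^{2k+1}$ as $(y^{\mathrm c},x)$ with $x=(x^0,x^1)$, and let $t=120My^{\mathrm c}$. Take *keys* $v_1,\dots,v_M\in[-\frac12,\frac12]^k$. Set $v_{-1}=v_0=0$ and $[i]=i\bmod2$. Define a path $p=(p^0,p^1)$ in $[-\frac12,\frac12]^{2k}$ and a function $F\in[t-1,t]$ by

$$
p^e(t)=\sum_{1\le i\le M,\ [i]=e}S(t-14i)(v_i-v_{i-2}),\qquad F=t-\frac{\|x-p(t)\|^2}{5k}.
$$

Let $\Pi_0=S(18-t)$. For $1\le i\le M$, let

$$
\Pi_i=\chi(x^{[i]}-v_i)\,S(F-14i-1)\,S(14i+18-t),
$$

with the last factor omitted when $i=M$. The *maze* is

$$
W=\operatorname{smin}(F,Y),\qquad Y=-t+360M\textstyle\sum_{i=0}^M\Pi_i .
$$

**Nested Mazes.** Take a complete $M$-ary tree with its root at level $J$ and its leaves at level $0$. The children of a node $\pi$ are $\pi1,\dots,\pi M$. A node $\pi$ at level $j\ge1$ has its own maze $W_\pi(y_j)$.

The $T=M^{J-J_0}$ nodes at level $J_0$ are the *stages*. A stage $\sigma$ has a seed $u_\sigma=(u_{\sigma,-I},\dots,u_{\sigma,0})$. All keys and seed blocks are independent and uniform on $[-\frac12,\frac12]^k$.

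Let $\omega(s)=S(6-|s|)$, $\tilde\omega(s)=S(7-|s|)$, $c_0=1/(40\|S'\|_\infty)$, and

$$
\Psi(s)=\int_0^s\Big(1-\sum_{i=1}^MS(5-|s'-14i|)\Big)ds' .
$$

For a leaf $\pi$ of stage $\sigma$, set $f_\pi=3\chi(y_0-u_{\sigma,0})$. For any other node, set

$$
f_\pi=\frac1{20M}\Big[\Psi(W_\pi)+c_0\sum_{i=1}^M\omega(W_\pi-14i)\big(f_{\pi i}+(W_\pi-14i+6)S(f_{\pi i}-1)\big)\Big]. \tag{5}
$$

Write $f$ for the function at the root. Formula (5) hides the values of $W_\pi$ near $14i$ until the function of the $i$-th child exceeds one.

**The Guide.** For a stage $\sigma$, let $\iota_\sigma(y)$ be the product of $\omega(W_\pi-14i)$ over the tree edges $(\pi,\pi i)$ from the root to $\sigma$. Define $\tilde\iota_\sigma$ in the same way using $\tilde\omega$. At each point, at most one $\tilde\iota_\sigma$ is nonzero, and $\iota_\sigma\ne0$ implies $\tilde\iota_\sigma=1$. Put

$$
\iota=\sum_\sigma\iota_\sigma,\qquad u=\sum_\sigma\tilde\iota_\sigma u_\sigma,\qquad g(y;u)=\sum_{j=-I}^0M^j\chi(y_{j-1}-u_{j-1})\,\psi(y_j-u_j),
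$$

where the factor $\chi$ is read as $1$ for $j=-I$. Finally, define

$$
\Phi=M^Jf+M^{-5}\iota(y)\,g(y;u(y))=M^Jf+M^{-5}\sum_\sigma\iota_\sigma(y)\,g(y;u_\sigma). \tag{6}
$$

**The Performative Problem.** Let $\Theta$ and $B$ be cubes with sides $[-1,1]$, and let $\theta_0=0$. Split $\theta$ into the same blocks $\theta_{(j)}$ as $y$, and set

$$
a=M^{-6K},\qquad w=M^{-3K},\qquad r_j=\min\{M^{j-2K+2},M^{-1}\},\qquad y_j(\theta)=\tanh(\theta_{(j)}/r_j).
$$

Scalar functions act coordinate-wise. The loss is $\ell(z;\theta)=z_1+\Xi(\theta)$, where

$$
\Xi(\theta)=M^{-4K}\sum_j\ \sum_{l\in\text{block }j}\int_0^{|\theta_l|}S(s/r_j-1)\,ds .
$$

The family is $\mathcal D_{\beta_0}=\mathcal N(H(\beta_0),\mathrm{Id})$. In the regular case, $H$ is the identity and $\beta(\theta)=-a\Phi(y(\theta))$.

In the slow case, let $\varphi(s)=\operatorname{sign}(s)|s|^{1/\gamma}$ and $\operatorname{cl}(s)=sS(2-|s|)$. With $f,\iota,u$ evaluated at $y(\theta)$, define

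$$
\begin{aligned}
\beta(\theta)&=\big(-aM^Jf,\ \theta,\ w\iota,\ wu\big),\\
H(\xi,\vartheta,\zeta,\zeta')&=\Big(\xi-aM^{-5}\operatorname{cl}(\zeta/w)\,g\big(y(\vartheta);\operatorname{cl}(\zeta'/w)\big),\ \vartheta,\ \varphi(\zeta),\ \varphi(\zeta')\Big).
\end{aligned}
$$

In both cases, only $\beta$ depends on the keys and seeds, and $\mathcal L(\theta)=-a\Phi(y(\theta))+\Xi(\theta)$. In the slow case, the mean of a sample is

$$
\mu(\theta):=H(\beta(\theta))=\big(-a\Phi,\ \theta,\ \varphi(w\iota),\ \varphi(wu)\big). \tag{7}
$$

In the regular case, it is the first coordinate of (7).

Both parameter dimensions are at most $450K^2$. To reach larger dimensions, append unused model coordinates and distribution coordinates equal to zero. Let $H$ act as the identity on the latter.

**Technical Propositions.** The next three propositions are proved in Appendices C, D, and E.

**Proposition 3.** *Every realization satisfies Assumption 1, and also Assumptions 1.1–1.7 of Hamaguchi et al., with constants independent of $M$.*

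**Proposition 4.** *If $f(y(\theta))\le2$, then $\|\mathcal G_\alpha(\theta)\|>M^{-4K-9}$ for every $\alpha\in(0,1]$.*

Set $\Delta=CM^{-6K}$ in the regular case and $\Delta=CM^{-3K/\gamma}$ in the slow case, for a sufficiently large $C\ge1$.

**Proposition 5.** *There are $\sigma$-fields $\mathcal F_1\subseteq\dots\subseteq\mathcal F_{T+1}$, generated by keys and seeds, such that each $s\le T$ has a random set $D_s\subseteq\Theta$ and random functions $\mu_s,\mu_s^0$ with the following properties.*

1. *The set $D_s$ is independent of $\mathcal F_s$, and $\Pr(\theta\in D_s)\le CM^{1-k}$ for every $\theta$.*
2. *The function $\mu_s^0$ is $\mathcal F_s$-measurable, $\mu_s$ is $\mathcal F_{s+1}$-measurable, and $\sup_\theta\|\mu_s(\theta)-\mu_s^0(\theta)\|\le\Delta$.*
3. *For $\theta\notin D_s$, we have $\mu(\theta)=\mu_s(\theta)$ and $f(y(\theta))\le1$.*

**Sample Complexity Analysis.** We combine these propositions with a change of measure.

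**Theorem 2.** *Let $\gamma\in[0,1]$, let $K\ge3$ be an integer, and let $n,m\ge450K^2$. There are $L_0,c,\epsilon_0>0$, depending only on $\gamma,K,n,m$, such that the following holds for $L\ge L_0$ and $\epsilon\le\epsilon_0$. Every algorithm using at most*
$$c\,\epsilon^{-\rho(\gamma)+15/K}$$
*samples fails to output an $\epsilon$-stationary point, with probability at least $1/2$, on some instance satisfying Assumption 1.*

*Proof.* An estimator of a given rate also has every slower rate. We may therefore use the regular case for $\gamma\ge6/13$, and the slow case with rate $3/8$ for $\gamma\le3/8$. It suffices to treat the two constructed cases.

Let $M=\lfloor\epsilon^{-1/(4K+9)}\rfloor$ and $b=\lfloor\Delta^{-2}\rfloor\le M^{16K}$. Consider an algorithm using fewer than $Tb$ samples, and fix its internal randomness. Count its output as one more query, pad the run to $Tb$ queries, and divide them into $T$ consecutive groups of size $b$. Queries remain adaptive within each group.

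In a *simulated run*, answer each query $\theta$ of group $s$ with $\mu_s(\theta)$ plus standard Gaussian noise. Let $\mathcal E_s$ be the event that some query of group $s$ lies in $D_s$.

To bound $\Pr(\mathcal E_s)$, consider a reference run that uses $\mu_s^0$ in group $s$ and is unchanged before it. Its queries through group $s$ are determined by $\mathcal F_s$ and the noise, so they are independent of $D_s$. Its probability law therefore satisfies $\Pr_0(\mathcal E_s)\le CbM^{1-k}$.

Condition on all keys and seeds. Under the reference law, the likelihood ratio of one answer in group $s$ has conditional second moment at most $\exp(\Delta^2)$. The ratio for the whole group thus has second moment at most $\exp(b\Delta^2)\le3$. The Cauchy–Schwarz inequality gives $\Pr(\mathcal E_s)\le\sqrt{3\Pr_0(\mathcal E_s)}$. Hence

$$
\Pr\Big(\bigcup_s\mathcal E_s\Big)\le CM^{6K}M^{8K}M^{(1-k)/2}=C/M\le1/2 .
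$$

Use the same noise in the real and simulated runs. If no $\mathcal E_s$ occurs, Proposition 5 shows that the runs coincide and that the output has $f\le1$. By Proposition 4, this output is not $\epsilon$-stationary. Averaging over the internal randomness, keys, and seeds gives a fixed instance on which the algorithm fails with probability at least $1/2$.

Finally, $Tb\ge cM^{18K-9}$ in the regular case and $Tb\ge cM^{5K-9+6K/\gamma}$ in the slow case. Both bounds equal $cM^{4K\rho-9}$ with $\rho=\rho(\gamma)$. The claim follows from

$$
\frac{4K\rho-9}{4K+9}=\rho-\frac{9(\rho+1)}{4K+9}\ge\rho-\frac{15}K . \qquad∎
$$

Theorem 2 also covers the criterion of Hamaguchi et al. A mean-square guarantee for a uniformly chosen iterate gives a guarantee in probability by Markov's inequality. Moreover, the proof of Proposition 4 applies to their shrunk set $\Theta_\delta$ for every $\delta\le1/2$.

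## 6 Conclusion

Under Assumption 1, $\rho(\gamma)$ is the best accuracy exponent that holds in all fixed dimensions. Knowing the loss and the family already gives $21/4$. A parameter estimator improves this only when $\gamma>3/8$, and its full benefit is reached at $\gamma=6/13$.

Several questions remain. We have not determined the exponents in small dimensions or the optimal dependence on $n$ and $m$. We also do not know whether $21/4$ is attainable in polynomial time. Finally, our hard families depend on $\epsilon$, and in the slow case only two of their derivatives are uniformly bounded. The lower bound therefore concerns the assumption class, and a particular smooth family can be easier.

## References

- S. Bubeck and D. Mikulincer. How to trap a gradient flow. COLT, 2020.
- R. Canetti, B. Riva, and G. Rothblum. Refereed delegation of computation. *Information and Computation*, 2013.
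- Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.
- V. Chernozhukov et al. Double/debiased machine learning for treatment and structural parameters. *The Econometrics Journal*, 2018.
- S. Du, M. Xie, and R. Dong. Trust-region optimization for performative prediction without response modeling. arXiv:2611.31492, 2026.
- H. Hamaguchi, Y. Hikima, H. Sawada, and A. Takeda. Adaptive gradient-based methods for a broader class of optimization problems under performative prediction. arXiv:2607.26562, 2026.
- P. Heinrich and J. Kahn. Strong identifiability and optimal minimax rates for finite mixture estimation. *Annals of Statistics*, 2018.
- Y. Hikima and A. Takeda. Zeroth-order gradient estimators under decision-dependent noise. arXiv:2510.24929, 2025.
- Z. Izzo, L. Ying, and J. Zou. How to learn when data reacts to your model: performative gradient descent. ICML, 2021.
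- T. Lattimore, C. Szepesvári, and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. ICML, 2020.
- E. Läuter. Experimental design in a class of models. *Mathematische Operationsforschung und Statistik*, 1974.
- N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.
- C. Liu, Z. Wan, H. Ye, and J. C. S. Lui. Stochastic non-smooth non-convex optimization with decision-dependent distributions. arXiv:2605.06549, 2026.
- J. Perdomo, T. Zrnic, C. Mendler-Dünner, and M. Hardt. Performative prediction. ICML, 2020.
- S. Vavasis. Black-box complexity of local minimization. *SIAM Journal on Optimization*, 1993.
- W. Wu et al. Gradient-Hessian query tradeoffs: matching lower bounds in logarithmic dimension. arXiv:2610.22208, 2026.
- H. Zhou, C. Liu, and T. Suzuki. Gradient descent is optimal for nonconvex optimization when $d\ge7$. arXiv:2612.39689, 2026.

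## A Proof of Proposition 1 (Pilots and Audits)

In Appendices A and B, $\kappa$ denotes a quantity bounded by a fixed polynomial in $n,m,L$, and $\log(1/h)$. Finitely many such quantities occur. Since $\log(1/h)=\log(1/\epsilon)+\log\lambda$, we can choose $\lambda=\tilde O(1)$ with $\lambda\ge1300\max\{\kappa,L^3\}$ for all of them. Then

$$
\kappa h^2\le\tau,\qquad \kappa r^3\le E. \tag{8}
$$

**Lemma 1.** *Suppose that all features have norm at most $\Gamma$. Fit selects $N=O(D\log(2+D\Gamma/a))$ points. Afterward, at least three quarters of the candidates are confident at each $x\in U$. If $|f-o_q-\phi_q^\top v|\le a'$ on $U$ for some $v$, and $q$ is confident at $x$, then*
$$|f_q(x)-f(x)|\le a'+a\|v\|+\sqrt N(a+a').$$

*Proof.* Adding $x$ multiplies $\det A_q$ by $1+\phi_q(x)^\top A_q^{-1}\phi_q(x)$. Each addition thus raises the average of $\log_2\det(A_q/a^2)$ by at least $1/4$. It follows that $N/4\le D\log_2(1+N\Gamma^2/a^2)$, which bounds $N$. The confidence claim is the stopping rule.

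Drop the index $q$, and put $c_i=\phi(x)^\top A^{-1}\phi(x_i)$. Confidence gives
$$a^2\|A^{-1}\phi(x)\|^2+\textstyle\sum_ic_i^2=\phi(x)^\top A^{-1}\phi(x)\le1 .$$
The residuals $e_i=\hat f_i-o(x_i)-\phi(x_i)^\top v$ satisfy $|e_i|\le a+a'$, and
$$f_q(x)-o(x)-\phi(x)^\top v=\textstyle\sum_ic_ie_i-a^2\phi(x)^\top A^{-1}v .$$
The Cauchy–Schwarz inequality completes the proof. ∎

*Proof of Proposition 1.* All feature dimensions, feature norms, and Taylor coefficient norms are at most $\kappa$. Lemma 1 gives item 1.

The grid gives $\log|\mathcal Q|\le\kappa$. Some pilot $q^*$ satisfies $\|q^*-\beta\|\le\kappa R^3$ on $X(\bar\theta,2R)$. For $\gamma<3/8$, this follows from (3). Otherwise, it follows from Taylor's theorem and Lemma 1. Projection onto $B$ does not increase the error.

We have $X(\theta,r)\subseteq X(\bar\theta,2R)$. Let $v$ list the coefficients of the quadratic Taylor polynomial of $\beta$ at $\theta$. By (4) and $R^6=r^3$, on $X(\theta,r)$,

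$$
|\mathcal L-o_{q^*}-\phi_{q^*}^\top v|\le\tfrac L2\|\beta-q^*\|^2+\tfrac{L^2}6r^3\le\kappa r^3 .
$$

Lemma 1 and (8) give $|f_{q^*}-\mathcal L|\le E$ wherever $q^*$ is confident. An audit has measurement error at most $E$, so it never deletes $q^*$. This proves item 2.

A passed audit gives $|\bar f(x)-\mathcal L(x)|\le2E+E$. In a failed audit, at least half of the pilots have $|f_q(x)-\hat{\mathcal L}(x)|>2E$, by the definition of the median. At most a quarter of all pilots are not confident at $x$. This proves item 3. ∎

## B Proof of Proposition 2 (Fine Search)

**Lemma 2.** *If $x\in X$ is not $\epsilon$-stationary, some $x'\in X(x,h)$ satisfies $\mathcal L(x')\le\mathcal L(x)-12\tau$.*

*Proof.* Let $\mathcal G=\mathcal G_\alpha(x)$. The projection inequality gives $\nabla\mathcal L(x)^\top\mathcal G\ge\|\mathcal G\|^2$. Since $h/2\le\alpha\epsilon$, the point $x-\frac h2\mathcal G/\|\mathcal G\|$ lies in $\Theta$. Its nearest net point $x'$ lies in $X(x,h)$, and (8) gives
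$$\mathcal L(x')-\mathcal L(x)\le-\epsilon h/2+\tfrac38L^3h^2+2L^2h^2\le-24\tau. \qquad∎$$

*Proof of Proposition 2.* Let $P^*$ satisfy (3) with $s=r$. By (2), $\|g_{P^*}-\nabla\mathcal L\|\le\kappa r^2=\kappa h$ on $X(\theta,r)$. Hence $P^*$ predicts every increment within $\kappa h^2\le\tau$, and it is never deleted.

Suppose that the walk stops early. By Lemma 1, the fit in Step 2 has error at most $\kappa h^2\le\tau$. If its minimum exceeds $-11\tau$, Lemma 2 shows that the certificate is correct. Otherwise, the selected edge has measured increment at most $-9\tau$, while its median prediction exceeds $-4\tau$. Step 4 then deletes at least half of $\mathcal H$.

Suppose that the walk has $N_0$ edges. It stays in $X(\theta,r)$. If Step 3 returns its endpoint, the true decrease is at least
$$2\tau N_0-\tau\ge\tau N_0\ge\tau r/(2h)=13E.$$
Otherwise, bisection maintains indices $i<j$ with $\hat{\mathcal L}(x_j)-\hat{\mathcal L}(x_i)>-2\tau(j-i)$. After the midpoint is measured, one of the two halves retains this property. Thus, $O(\log N_0)$ further measurements find an edge whose measured increment exceeds $-2\tau$. Its median prediction is at most $-4\tau$, so Step 4 again deletes at least half of $\mathcal H$.

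There are at most $1+\log_2|\mathcal P(\theta,r)|\le\kappa$ rounds, each with at most $\kappa$ measurements. ∎

## C Proof of Proposition 3 (Verifying the Assumptions)

**Lemma 3.** *Let $1\le\nu\le3$. Every partial derivative of order $\nu$ of $W_\pi$, $\iota_\sigma$, $\iota$, or $u$ is bounded by $CM^{2\nu}$. For a node $\pi$ at level $l$, we have $|f_\pi|\le7$. A partial derivative of $f_\pi$ of order $\nu$ whose lowest block is $y_j$ is bounded by $CM^{j-l+2\nu}$.*

*Proof.* Derivatives of order $\nu$ of $F$ and $\Pi_i$ are $O(M^\nu)$. At most two of the $\Pi_i$ contribute at a point, so those of $Y$ are $O(M^{\nu+1})$. The chain rule gives the bound for $W_\pi$. The bounds for $\iota_\sigma,\iota,u$ follow because only one stage contributes at a point.

We use induction for $f_\pi$. The claims hold at the leaves. In (5), only one child contributes at a point, and the factor multiplying $\omega$ has absolute value at most $20$ on its support. The term containing $c_0$ therefore has absolute value at most $1/2$. Since $|\Psi(W_\pi)|\le|W_\pi|\le120M+2$, we obtain $|f_\pi|\le7$.

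Locally, $20Mf_\pi$ is a function of $(W_\pi,f_{\pi i})$ with bounded derivatives of orders one to three. Each term of the chain rule is therefore $O(M^{2\nu})$. If $j<l$, one factor is a derivative of $f_{\pi i}$ involving $y_j$, which supplies an additional factor $M^{j-l+1}$. Dividing by $20M$ proves the bound. ∎

*Proof of Proposition 3.* We first check the mapping. The radii $r_j$ are nondecreasing, and $r_j/M^2\ge(aM^j)^{1/3}$ for $0\le j\le J$. By Lemma 3, a derivative of $aM^Jf(y(\theta))$ of order $\nu\le3$ with lowest block $j$ is bounded by
$$CaM^j(M^2/r_j)^\nu\le C(aM^j)^{1-\nu/3}\le C.$$
In the regular case, the guide term in (6) obeys the same bound with $j=0$.

In the slow case, $\iota$ and $u$ depend only on blocks $j>K$, for which $r_j/M^2\ge M^{-K}=w^{1/3}$. Hence $w\iota$ and $wu$ also have three bounded derivatives in $\theta$. Since $aM^J=M^{-9}$, both cases have $\beta(\Theta)\subseteq B$ and $|\mathcal L|\le C$.

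We next check the loss and the family. Since $r_j\ge M^{-4K}$, the function $\Xi$ has two bounded derivatives. In the slow case, the $j$-th guide term in $H_1$ has amplitude $O(M^{j-6K-5})$. A derivative in $\vartheta$ contributes a factor $O(M^{2K-j})$, and a derivative in $(\zeta,\zeta')$ contributes $O(M^{3K+1})$. Its derivatives of order at most two are thus bounded by
$$C\max\{M^{-j-2K-5},M^{j-3}\}\le C\qquad(-2K\le j\le0).$$
Also, $\varphi$ is $C^2$ because $1/\gamma>2$. Hence $H$ is bounded in $C^2(B)$ in both cases.

Now $\bar\ell(\theta;\beta_0)=H_1(\beta_0)+\Xi(\theta)$, and the loss variance is one. The Gaussian densities have common support and uniformly bounded moments, and they permit differentiation under the integral. The score $DH^\top(z-H)$, its derivative, and the loss grow at most linearly in $\|z\|$. This verifies all conditions except the estimator.

In the regular case, project the sample mean $\bar z$ onto $B$. In the slow case, we have $|s-s'|\le C|\varphi(s)-\varphi(s')|^\gamma$. Therefore
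$$\|\beta_0-\beta_0'\|\le C\|H(\beta_0)-H(\beta_0')\|^\gamma\qquad\text{on }B.$$
Indeed, this holds for $(\vartheta,\zeta,\zeta')$ because $H$ is bounded. It then holds for $\xi$ because $H_1-\xi$ is Lipschitz in those coordinates. Let $\hat\beta$ minimize $\|H(\cdot)-\bar z\|$ over $B$. Then $\|H(\hat\beta)-H(\beta_0)\|\le2\|\bar z-H(\beta_0)\|$, and Jensen's inequality gives $\mathbb E\|\hat\beta-\beta_0\|^2\le Cb^{-\gamma}$. ∎

## D Proof of Proposition 4 (Absence of Stationary Points)

We say that a function $A$ has a *$\delta$-ascent* at $y$ if some coordinate $l$ and sign $\varsigma\in\{\pm1\}$ satisfy $\varsigma\,\partial_lA(y)\ge\delta$ and $\varsigma y_l\le1/2$.

**Lemma 4.** *A maze $W$ has a $cM^{-2}$-ascent wherever $W\le51M$.*

*Proof.* The function $\Pi_i$ with $1\le i<M$ is supported in $14i+1\le t\le14i+18$, and $\Pi_M$ is supported in $t\ge14M+1$. On each such interval, $p^{[i]}(t)=v_i$.

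First suppose that $\|x-p(t)\|\le1/(2M)$. Then $\Pi_0=1$ for $t\le17$, $\Pi_i=1$ for $14i+3\le t\le14i+17$, and $\Pi_M=1$ for all larger $t$. Hence $Y\ge F+1$, and $W=F$ near the point. We obtain $\partial_tW\ge1-C/M\ge1/2$ and $t\le W+1\le60M$. Increasing $y^{\mathrm c}$ is an ascent.

Otherwise, consider the differential operator
$$V=C_0M^2(p(t)-x)^\top\nabla_x-\partial_t .$$
Since $|\partial_tF|\le C$, a large constant $C_0$ gives $VF\ge C_0/(10k)-C\ge1$. On the time interval supporting $\Pi_i$, each factor of $\Pi_i$ is nonnegative and has nonnegative derivative along $V$. Thus $VY\ge1$, and so $VW\ge1$.

If $(p-x)^\top\nabla_xW\ge1/(2C_0M^2)$, moving some coordinate of $x$ toward $p(t)$ is a $cM^{-2}$-ascent, because $p(t)\in[-\frac12,\frac12]^{2k}$. If not, then $\partial_tW\le-1/2$. This forces $t>0$, since $\partial_tW=1$ for $t\le0$. Decreasing $y^{\mathrm c}$ is then an ascent. ∎

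**Lemma 5.** *Wherever $f\le2$, the function $\Phi$ has a $cM^{j-6}$-ascent in some block $y_j$.*

*Proof.* Consider a non-leaf node with $f_\pi\le2$. Since $\Psi(s)\ge s-10M$, we have $W_\pi\le51M$. Differentiating (5) gives three possibilities.

- If $|W_\pi-14i|>5$ for all $i$, then $\Psi'=1$, and the choice of $c_0$ gives $\partial f_\pi/\partial W_\pi\ge1/(40M)$.
- If $|W_\pi-14i|\le5$ and $f_{\pi i}>2$, then $\partial f_\pi/\partial W_\pi\ge c_0/(20M)$.
- If $|W_\pi-14i|\le5$ and $f_{\pi i}\le2$, then $\partial f_\pi/\partial f_{\pi i}\ge c_0/(20M)$, and no other child contributes.

Start at the root, and move to the child $\pi i$ as long as the third possibility holds.

Suppose that we stop at level $j\ge1$. Mazes at different levels use different blocks. Lemma 4 and the chain rule therefore give a $cM^{j-3}$-ascent of $M^Jf$ in block $y_j$. By the last expression in (6) and Lemma 3, the guide changes this derivative by at most $CM^{-3}$. The ascent persists for large $M$.

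Suppose instead that we reach a leaf of stage $\sigma$. Then $\iota_\sigma=1$, and $\nabla_{y_0}f$ is a nonnegative multiple of $u_{\sigma,0}-y_0$. The leaf value is at most two, so $\|y_0-u_{\sigma,0}\|>1/(2M)$. Let $j\le0$ be the smallest index with $\|y_j-u_{\sigma,j}\|>1/(2M)$. The factor $\chi$ in the $j$-th term of $g$ equals one. Every contribution to $\nabla_{y_j}\Phi$ is a nonnegative multiple of $u_{\sigma,j}-y_j$, and this term has coefficient $M^{j-5}/(2k)$. Moving the farthest coordinate toward the seed is a $cM^{j-6}$-ascent. ∎

*Proof of Proposition 4.* Take the ascent $(l,\varsigma)$ in block $j$ from Lemma 5, and put $s=\theta_l/r_j$. Since $\varsigma\tanh s\le1/2$, we have $\varsigma s\le1$. Therefore

$$
-\varsigma\,\partial_l\mathcal L=\frac a{r_j}\tanh'(s)\,\varsigma\,\partial_l\Phi+M^{-4K}S(-\varsigma s-1).
$$

Both terms are nonnegative. If $|s|\le2$, the first is at least $cM^{-4K-8}$. Otherwise, the second equals $M^{-4K}$.

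Moreover, $\varsigma\theta_l\le1/M$. The coordinate can thus move at least $1/4$ in direction $\varsigma$, in $\Theta$ or in any centered cube containing $[-\frac12,\frac12]^n$. Projection onto a cube acts coordinate-wise, so
$$\|\mathcal G_\alpha(\theta)\|\ge\min\{cM^{-4K-8},1/4\}>M^{-4K-9}. \qquad∎$$

## E Proof of Proposition 5 (Hiding the Later Stages)

**Lemma 6.** *For each $1\le i\le M$, there is a function $W^{(i)}\le14i-4$, determined by $v_1,\dots,v_{i-1}$, with the following property. If $\chi(x^{[l]}-v_l)=0$ for all $l\ge i$, then*
$$W\le14i+4,\qquad \min\{W,14i-4\}=W^{(i)} .$$

*Proof.* Define $F',Y',W'$ by omitting all terms of index at least $i$ from $p$ and from $\sum_l\Pi_l$. Put $W^{(i)}=\min\{W',14i-4\}$.

At a point satisfying the hypothesis, $\Pi_l=0$ for $l\ge i$. If $t\le14i$, then $F=F'$ and $W=W'$. If $t>14i$, then $F,F'>14i-1$. The factors $S(F-14l-1)$ and $S(F'-14l-1)$ equal one for $l<i$, so $Y=Y'$. If $Y\le14i-2$, then $W=W'=Y$. Otherwise, both are at least $14i-3$. This proves the identity.

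If $t\le14i+4$, then $W\le F\le14i+4$. For larger $t$, every $\Pi_l$ vanishes, and $W\le-t$. ∎

*Proof of Proposition 5.* Order the stages lexicographically, and let $\sigma$ be the $s$-th. Let $\pi_J,\dots,\pi_0$ be the path from the root to the first leaf of $\sigma$, with $\pi_{j-1}=\pi_ji_j$. Let $\mathcal F_s$ be generated by:

- the seeds of earlier stages;
- the keys of each $\pi_j$ with index less than $i_j$;
- all keys in the subtrees rooted at $\pi_ji$ with $i<i_j$.

Let $\mathcal F_{T+1}$ be generated by all keys and seeds. These fields increase, and $u_\sigma$ is $\mathcal F_{s+1}$-measurable.

Let $D_s$ consist of the $\theta$ for which $y=y(\theta)$ satisfies one of two conditions. The first is that, for some $j\ge1$, the block $y_j$ violates the hypothesis of Lemma 6 for $W_{\pi_j}$ and index $i_j$. The second is that $\chi(y_j-u_{\sigma,j})\ne0$ for some $j\le0$. This set involves only keys and seeds independent of $\mathcal F_s$. A union bound gives
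$$\Pr(\theta\in D_s)\le(JM+I+1)(2/M)^k,$$
which proves item 1.

Now replace every $W_{\pi_j}$ by $W_{\pi_j}^{(i_j)}$, and replace $f_{\pi_0}$ by zero. Denote the resulting functions by $f_\pi^\circ$, $\iota^\circ_{\sigma'}$, and $\tilde\iota^\circ_{\sigma'}$. Since $W_{\pi_j}^{(i_j)}\le14i_j-4$, the children $\pi_ji$ with $i>i_j$ receive zero weight. Hence the root function $f^\circ$ and all modified weights are $\mathcal F_s$-measurable, and the weights of stages after $\sigma$ vanish.

Outside $D_s$, we claim that $f_{\pi_j}=f^\circ_{\pi_j}\le1$ for every $j$. Both sides are zero for $j=0$. If the claim holds at level $j-1$, then $S(f_{\pi_{j-1}}-1)=0$. The right-hand side of (5) is therefore constant in $W_{\pi_j}$ on $[14i_j-4,14i_j+4]$. Lemma 6 gives
$$f_{\pi_j}=f^\circ_{\pi_j}\le(14M+5)/(20M)\le1,$$
which proves the claim. All functions $\omega(\cdot-14i)$ and $\tilde\omega(\cdot-14i)$ are constant on the same interval. Thus, the weights also agree with their modified versions outside $D_s$.

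Outside $D_s$, we further have $g(y;u_\sigma)=M^{-I}\psi(y_{-I}-u_{\sigma,-I})$. Define $\mu_s$ on all of $\Theta$ by (7) and the last expression in (6), using $f^\circ$, the modified weights, and this formula for $g(y;u_\sigma)$. Then item 3 holds, and $\mu_s$ is determined by $\mathcal F_s$ and $u_\sigma$.

Define $\mu_s^0$ by setting $u_\sigma=0$ in $\mu_s$. It is $\mathcal F_s$-measurable. The first coordinates of $\mu_s$ and $\mu_s^0$ differ by at most $aM^{-I}$, which proves item 2 in the regular case.

In the slow case, $aM^{-I}=M^{-8K}\le M^{-3K/\gamma}$. The only other coordinates that change are those of $\varphi(wu)$. At most one modified weight $\tilde\iota^\circ_{\sigma'}$ is nonzero at a point, so these coordinates are bounded by $w^{1/\gamma}=M^{-3K/\gamma}$ in both functions. This proves item 2. ∎
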